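# A One-Window Proof of the Convergence of Cycle Spinning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kamilov, Bostan, and Unser justified cycle spinning by the theorem that it drives a shift-invariant, wavelet-regularized cost to its minimum. This letter gives a short, self-contained proof. One elementary inequality is summed twice within a window of recent iterates. The first sum shows that the best iterate of the window is nearly optimal, and the second that the current iterate is close to it. We also show that the boundedness hypothesis of the theorem can be dropped.**

***Index Terms*—Cycle spinning, incremental proximal methods, last-iterate convergence.**

## I. Introduction

Many reconstruction tasks ask for a signal $\mathbf x\in\mathbb R^N$ given the data

$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\tag{1}$$

where $\mathbf H\in\mathbb R^{M\times N}$ is known and $\mathbf n$ is noise. Let the orthogonal matrices $\mathbf W_1,\dots,\mathbf W_K$ represent the shifts of a wavelet transform. For $\lambda>0$, each shift defines a sparsity-promoting cost

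$$F_k(\mathbf x)=\tfrac12\|\mathbf y-\mathbf H\mathbf x\|^2+\lambda\|\mathbf W_k\mathbf x\|_1,\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. Using a single shift produces blocking artifacts. Cycle spinning [1]–[3] reduces them by changing the shift at every step:

$$\mathbf z^t=\mathbf x^{t-1}-\gamma_t\mathbf H^T(\mathbf H\mathbf x^{t-1}-\mathbf y),\tag{3a}$$

$$\mathbf x^t=\mathbf W_{k_t}^T\,\mathcal T(\mathbf W_{k_t}\mathbf z^t;\gamma_t\lambda).\tag{3b}$$

Here $k_t=1+((t-1)\bmod K)$, and the soft threshold $\mathcal T(w;\tau)=\operatorname{sgn}(w)(|w|-\tau)_+$ acts on each coordinate.

The theorem of Kamilov, Bostan, and Unser [4] says that, for $\gamma_t$ proportional to $1/\sqrt t$, this iteration minimizes

$$f(\mathbf x)=\frac1K\sum_{k=1}^K F_k(\mathbf x).\tag{4}$$

Their argument bounds a running average of costs. It then reaches the last iterate through a Cesàro lemma and the Browder–Göhde–Kirk and Krasnoselskii–Mann theorems. That passage needs further justification, since the latter theorem concerns one fixed operator, whereas the map that performs a cycle changes with $\gamma_t$.

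Iteration (3) is also an incremental proximal method in the sense of Bertsekas [5]. The standard convergence argument for such methods requires $\sum_t\gamma_t^2<\infty$, which fails here. Several techniques handle the last iterate of related algorithms without this condition. Nedić and Bertsekas [6] trap the iterates near a sublevel set by a case analysis, and then shrink that set by compactness. Shamir and Zhang [7] compare averages over suffixes of every length, an approach that Lin *et al.* [8] extend to incremental proximal methods. Zamani and Glineur [9] use a moving reference point with recursively chosen weights; see [10] for cyclic order and [11] for random order. Closest to our argument, Jain, Nagaraj, and Netrapalli [12] chain the best iterates of logarithmically many windows.

The proof below uses a single window. It needs no fixed-point theorem, sublevel sets, weights, or chaining.

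## II. Main Result

The difficulty is that (3) is not a descent method for $f$, so a good iterate may be followed by worse ones.

*Theorem 1:* Let $L>\lambda_{\max}(\mathbf H^T\mathbf H)$ and $\gamma_t=1/(L\sqrt t)$, and let $(\mathbf x^t)$ be generated by (3) from an arbitrary $\mathbf x^0$.

(i) If the iterates lie in a closed, bounded, convex feasible set $\mathcal X$, then

$$\lim_{t\to\infty}f(\mathbf x^t)=f^*:=\min_{\mathbf x\in\mathcal X}f(\mathbf x).\tag{5}$$

(ii) The closed ball of radius $\max\{\|\mathbf x^0\|,\|\mathbf y\|^2/(2\lambda)\}$ about the origin contains all iterates and all minimizers of $f$. Hence $f(\mathbf x^t)\to\min_{\mathbb R^N}f$, with no assumption about a feasible set.

The Appendix contains the complete proof.

Part (i) is Theorem 1 of [4], where the updates are taken to map $\mathcal X$ into itself. Some link of this kind is necessary, because (3) does not involve $\mathcal X$. Part (ii) identifies the weakest one: (5) holds exactly when $\mathcal X$ contains a global minimizer of $f$. We prove (i) for the general convex model of [4]. The proof also covers the variant in which the proximal step enforces the constraint $\mathbf x\in\mathcal X$, for any nonempty compact convex $\mathcal X$.

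The idea is to look back over $m$ cycles, with $\sqrt t\ll m\ll t$. On such a window the step sizes have a large sum, which forces the best iterate to be nearly optimal. Their squares have a small sum, which prevents the algorithm from moving away from that iterate.

The two preparatory lemmas are standard in kind, and we prove both. Lemma 1 is a form of the proximal-gradient inequality of Beck and Teboulle [13]. Lemma 2 adapts the cycle estimate of [5], [6] to steps that vary within a cycle. Using a past iterate as the reference point goes back to Zhang [14] and to [7], and using the best iterate of a window appears in [12]. Those arguments discard the final squared distance and keep the cost differences. The simplification comes from doing the reverse: we discard the cost differences, whose sign is known, and keep the distance. This reaches the last iterate in one step.

## III. Examples

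Two examples that can be computed by hand show the limits of the theorem. For the first, take $N=M=K=1$, $\mathbf H=\mathbf W_1=1$, $\mathbf y=0$, $\mathbf x^0=1$, and $\mathcal X=\{1\}$. Then $f(\mathbf x^t)\to0<f(1)$. Thus the condition $\mathbf x^0\in\mathcal X$ alone does not give (5).

The second is total-variation denoising, which belongs to the general model of the Appendix. Take $N=4$, $\mathbf H=\mathbf I$, and the $K=2$ shifts of the one-level Haar transform, with the lowpass coefficients unpenalized. Let $\mathbf y=(1,1,-1,-1)$, $\lambda=3\sqrt2$, and $\mathbf x^0=\mathbf 0$. The iterates have the form $a\mathbf y$. Each gradient step sends $a$ to $a+\gamma_t(1-a)$, and the even steps then threshold $a$ at $3\gamma_t$. Since $\gamma_{t-1}+\gamma_t<3\gamma_t$, we get $\mathbf x^t=\gamma_t\mathbf y$ for odd $t$ and $\mathbf x^t=\mathbf 0$ for even $t$. As $f(a\mathbf y)=2(1-a)^2+6|a|$, the gap $f(\mathbf x^t)-f^*$ alternates between $2\gamma_t+2\gamma_t^2$ and $0$. The cost therefore increases infinitely often, even though the algorithm starts at a minimizer.

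## IV. Conclusion and Future Work

The variational justification of cycle spinning follows from one inequality evaluated at four reference points. The origin gives boundedness, and the previous iterate gives short steps. A minimizer shows that some recent iterate is good, and that iterate shows that the current one is good too.

The proof also gives the last-iterate bound $\mathcal O(t^{-1/6})$. This exponent reflects the brevity of the argument: the longer analyses in [8]–[12] obtain better rates for related algorithms. It would be interesting to know whether an equally short proof can use the structure of (2) to reach the order $t^{-1/2}$ seen in Section III.

## V. Appendix

### A. Facts from Convex Analysis

Let $\mathcal X\subseteq\mathbb R^N$ be closed and convex, let $R:\mathbb R^N\to\mathbb R$ be convex, and let $\gamma>0$. If $\mathbf b$ minimizes $\frac12\|\mathbf x-\mathbf z\|^2+\gamma R(\mathbf x)$ over $\mathcal X$, then the first-order optimality condition reads

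$$\gamma\big(R(\mathbf b)-R(\mathbf u)\big)\le\langle\mathbf z-\mathbf b,\mathbf b-\mathbf u\rangle\qquad(\mathbf u\in\mathcal X).\tag{6}$$

If $d$ is convex and $\nabla d$ is $L$-Lipschitz on $\mathcal X$, then

$$d(\mathbf b)-d(\mathbf u)\le\langle\nabla d(\mathbf a),\mathbf b-\mathbf u\rangle+\tfrac L2\|\mathbf a-\mathbf b\|^2\qquad(\mathbf a,\mathbf b,\mathbf u\in\mathcal X).\tag{7}$$

This is the quadratic upper bound on $d(\mathbf b)$ minus the tangent lower bound on $d(\mathbf u)$, both taken at $\mathbf a$. Finally, a real-valued convex function on $\mathbb R^N$ is Lipschitz on bounded sets.

### B. General Model

Let $\mathcal X$ be closed and convex, with $\mathbf x^0\in\mathcal X$. Let $F_k=d+R_k$, where $d,R_k:\mathbb R^N\to\mathbb R$ are convex and $d$ has an $L$-Lipschitz gradient on $\mathcal X$. Define $f$ by (4), keep $\gamma_t=1/(L\sqrt t)$, and set

$$\mathbf x^t=\underset{\mathbf x\in\mathcal X}{\arg\min}\Big\{\tfrac12\big\|\mathbf x-\mathbf x^{t-1}+\gamma_t\nabla d(\mathbf x^{t-1})\big\|^2+\gamma_tR_{k_t}(\mathbf x)\Big\}.\tag{8}$$

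Because $\mathbf W_k$ is orthogonal, (3) is the case $\mathcal X=\mathbb R^N$ with the costs (2). If its iterates lie in a smaller set $\mathcal X$, they satisfy (8) for that set as well.

When $\mathcal X$ is bounded, we write $D$ for its diameter, $\mathbf x^*$ for a minimizer of $f$ on $\mathcal X$, and $G$ for a common Lipschitz constant of the $F_k$, and hence of $f$, on $\mathcal X$.

### C. Technical Lemmas

*Lemma 1:* For all $t\ge1$ and $\mathbf u\in\mathcal X$,

$$\|\mathbf x^t-\mathbf u\|^2\le\|\mathbf x^{t-1}-\mathbf u\|^2-2\gamma_t\big(F_{k_t}(\mathbf x^t)-F_{k_t}(\mathbf u)\big).\tag{9}$$

*Proof:* Put $\mathbf a=\mathbf x^{t-1}$, $\mathbf b=\mathbf x^t$, and $\mathbf z=\mathbf a-\gamma_t\nabla d(\mathbf a)$. Add $\gamma_t$ times (7) to (6). The gradient terms cancel and, since $\gamma_tL\le1$,

$$2\gamma_t\big(F_{k_t}(\mathbf b)-F_{k_t}(\mathbf u)\big)\le2\langle\mathbf a-\mathbf b,\mathbf b-\mathbf u\rangle+\|\mathbf a-\mathbf b\|^2=\|\mathbf a-\mathbf u\|^2-\|\mathbf b-\mathbf u\|^2.\quad\blacksquare$$

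*Lemma 2:* If $\mathcal X$ is bounded, there is a constant $C$ such that, for all $j\ge1$ and $\mathbf u\in\mathcal X$,

$$\|\mathbf x^{j+K}-\mathbf u\|^2\le\|\mathbf x^j-\mathbf u\|^2-2K\gamma_j\big(f(\mathbf x^j)-f(\mathbf u)\big)+\frac Cj.\tag{10}$$

*Proof:* Taking $\mathbf u=\mathbf x^{t-1}$ in (9) gives $\|\mathbf x^t-\mathbf x^{t-1}\|\le2G\gamma_t$. For $j<t\le j+K$, we therefore have $\|\mathbf x^t-\mathbf x^j\|\le2KG\gamma_j$. Also, $0\le\gamma_j-\gamma_t\le K/(2Lj)$. Replacing $\mathbf x^t$ by $\mathbf x^j$ and then $\gamma_t$ by $\gamma_j$ in the last term of (9) thus changes that term by at most

$$\frac{4KG^2}{L^2j}+\frac{KGD}{Lj}=:\frac{C}{Kj}.$$

Now sum over $t=j+1,\dots,j+K$, where each shift occurs exactly once. $\blacksquare$

### D. Proof of Theorem 1

*Part (i).* Let $m=\lceil t^{2/3}\rceil$, with $t$ so large that $mK\le t/2$. Consider the window

$$J=\{t-mK,\ \dots,\ t-2K,\ t-K\},$$

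and choose $s\in J$ with the least value of $f(\mathbf x^s)$. Every $j\in J$ satisfies $\gamma_j\ge\gamma_t$ and $C/j\le2C/t$.

First, sum (10) over $j\in J$ with $\mathbf u=\mathbf x^*$. The distances telescope, leaving

$$2Km\gamma_t\big(f(\mathbf x^s)-f^*\big)\le D^2+2Cm/t.\tag{11}$$

Second, sum (10) over those $j\in J$ with $j\ge s$, this time with $\mathbf u=\mathbf x^s$. The initial distance is zero and every difference $f(\mathbf x^j)-f(\mathbf x^s)$ is nonnegative, so

$$\|\mathbf x^t-\mathbf x^s\|^2\le2Cm/t.\tag{12}$$

Since $f$ is $G$-Lipschitz, (11) and (12) give

$$0\le f(\mathbf x^t)-f^*\le\frac{D^2+2Cm/t}{2Km\gamma_t}+G\sqrt{\frac{2Cm}{t}}=\mathcal O(t^{-1/6}).\tag{13}$$

*Part (ii).* Let $\rho=\|\mathbf y\|^2/(2\lambda)$. Since $\|\mathbf W_k\mathbf x\|_1\ge\|\mathbf x\|$, we have $F_k(\mathbf x)>\lambda\rho=F_k(\mathbf 0)$ for all $k$ whenever $\|\mathbf x\|>\rho$. Thus $f$ attains its minimum, and only at points of norm at most $\rho$. Moreover, (9) with $\mathcal X=\mathbb R^N$ and $\mathbf u=\mathbf 0$ shows that $\|\mathbf x^t\|\le\max\{\|\mathbf x^{t-1}\|,\rho\}$. The iterates therefore stay in the stated ball, to which (i) applies. $\blacksquare$

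### E. Two Complements

The proof of Theorem 1 is complete. The argument in [4] makes two further assertions along the way. We did not need them, but both can be recovered.

The first is an $\mathcal O(1/\sqrt T)$ bound on the running average. Let $T$ be a multiple of $K$, divide (9) by $2\gamma_t$, set $\mathbf u=\mathbf x^*$, and sum by parts as in [4]:

$$\frac1T\sum_{t=1}^TF_{k_t}(\mathbf x^t)-f^*\le\frac L{2T}\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)\|\mathbf x^{t-1}-\mathbf x^*\|^2\le\frac{LD^2}{2\sqrt T}.$$

The second is that the signals themselves converge. This is immediate from Theorem 1 when the minimizer is unique. For the wavelet costs (2), uniqueness is unnecessary.

*Proposition 1:* In the setting of Theorem 1, the iterates of (3) converge to a minimizer of $f$.

*Proof:* The sequence is bounded, its steps tend to zero, and its cluster points minimize $f$. Choose a cluster point $\mathbf p$ for which $(\mathbf W_1\mathbf p,\dots,\mathbf W_K\mathbf p)$ has the most nonzero entries, and suppose that $\mathbf x^t\not\to\mathbf p$. Take a closed ball $B$ about $\mathbf p$, of radius $r>0$ so small that these nonzero entries keep their signs on $B$ and the sequence leaves $B$ infinitely often. Following the sequence from near $\mathbf p$ until just before it exits, and passing to a subsequence, we obtain indices $s_n\le t_n$ with $s_n\to\infty$ such that

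$$\mathbf x^{s_n}\to\mathbf p,\qquad\mathbf x^{t_n}\to\mathbf q,\qquad\|\mathbf q-\mathbf p\|=r,\qquad\mathbf x^t\in B\ \text{ for }s_n\le t\le t_n.$$

By the choice of $\mathbf p$, the vectors $\mathbf W_k\mathbf p$ and $\mathbf W_k\mathbf q$ have the same sign vector $\boldsymbol\sigma_k\in\{-1,0,1\}^N$. Put $\mathbf v=\mathbf q-\mathbf p$. Both points minimize $f$, so the strict convexity of $\|\mathbf y-\cdot\|^2$ gives $\mathbf H\mathbf v=\mathbf 0$. Hence the numbers $c_k=\lambda\langle\boldsymbol\sigma_k,\mathbf W_k\mathbf v\rangle=F_k(\mathbf q)-F_k(\mathbf p)$ sum to zero, and $\sum_t\gamma_tc_{k_t}$ converges by Dirichlet's test.

The step (3a) is orthogonal to $\mathbf v$. When $\mathbf x^t\in B$, the thresholding in (3b) subtracts $\gamma_t\lambda\boldsymbol\sigma_{k_t}$ on the support of $\boldsymbol\sigma_{k_t}$, which contains that of $\mathbf W_{k_t}\mathbf v$. Therefore,

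$$\langle\mathbf x^{t_n}-\mathbf x^{s_n},\mathbf v\rangle=-\sum_{s_n<t\le t_n}\gamma_tc_{k_t}.$$

The left side tends to $r^2$ and the right side to $0$, a contradiction. $\blacksquare$

## References

[1] R. R. Coifman and D. L. Donoho, "Translation-invariant de-noising," in *Wavelets and Statistics*. Springer, 1995, pp. 125–150.

[2] A. K. Fletcher, K. Ramchandran, and V. K. Goyal, "Wavelet denoising by recursive cycle spinning," in *Proc. ICIP*, 2002.

[3] M. A. T. Figueiredo and R. D. Nowak, "An EM algorithm for wavelet-based image restoration," *IEEE Trans. Image Process.*, vol. 12, no. 8, pp. 906–916, 2003.

[4] U. S. Kamilov, E. Bostan, and M. Unser, "Variational justification of cycle spinning for wavelet-based solutions of inverse problems," *IEEE Signal Process. Lett.*, vol. 21, no. 11, pp. 1326–1330, 2014.

[5] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," *Math. Program.*, vol. 129, pp. 163–195, 2011. Extended and corrected version: arXiv:1507.01030.

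[6] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, pp. 109–138, 2001.

[7] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[8] J. Lin, L. Rosasco, S. Villa, and D.-X. Zhou, "Modified Fejér sequences and applications," arXiv:1510.04641, 2015.

[9] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[10] X. Cai and J. Diakonikolas, "Last iterate convergence of incremental methods and applications in continual learning," arXiv:2403.06873, 2024.

[11] K. K. Thomas Vaidyan, M. P. Friedlander, and A. Alacaoglu, "Convergence rate of the last iterate of stochastic proximal algorithms," arXiv:2602.05489, 2026.

[12] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," in *Proc. COLT*, 2019, arXiv:1904.12443.

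[13] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[14] T. Zhang, "Solving large scale linear prediction problems using stochastic gradient descent algorithms," in *Proc. ICML*, 2004.
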